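# BEST NONRANDOMIZED EXPLORATION FOR A MAXIMUM IN $d$ VARIABLES TAKES ORDER $d\log d$ VALUES PER HALVING

Claude

*Autonomous unpublished manuscript*

#### SUMMARY

A function on a convex body in $d\ge2$ dimensions is unimodal along every line. Its maximum is to be confined, by a nonrandomized sequence of exact evaluations, to a fraction $\theta$ of the volume. We show that for $\theta\le d^{-Cd}$, with $C$ an absolute constant, the least number of evaluations that always suffices has exact order $d\log d\,\log(1/\theta)$. The lower bound holds even for strictly concave functions. It concerns the location of the maximum, not the error in its value. A randomized procedure with arbitrarily small chance of failure can do without the factor $\log d$.

---

Kiefer [1] and Johnson [2] proved that $n$ values of a unimodal function of one variable can reduce the interval containing its maximum by a Fibonacci number, and by no more. Johnson offered this as a first step toward the general problem of locating a maximum from values alone. Here we determine, up to absolute constants, the corresponding rate in every dimension.

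For a concave function whose gradient can be observed, a bounded number of observations halves the volume of uncertainty [3]. Finite differences suggest that about $d$ values should take the place of one gradient. The best known nonrandomized method for general concave functions, due to Protasov [4], spends order $d\log d$ values instead.

Lower bounds have stopped short of this. Passing a hyperplane through each $d$ successive points shows that order $d$ values per halving are needed. Kerger [5] proved that order $d^2/\log d$ values are needed to find the maximum value of a Lipschitz concave function to accuracy of order $d^{-1/2}$, and [6] treats randomized procedures for that problem. We show that, for locating the maximum, Protasov's logarithm is necessary and has to be paid at every scale.

**Definition.** A function $f$ on a convex body $D\subset\mathbb R^d$ is *unimodal* if it attains its maximum and $f(x)>\min\{f(x'),f(x'')\}$ whenever $x$ lies strictly between $x'$ and $x''$.

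No continuity is required. Strictly concave functions that attain their maximum are unimodal. Below, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *Let $D\subset\mathbb R^d$ be a convex body, $d\ge2$. Let $F_n$ be the supremum of the volumes of those dilates of $D$ on which some nonrandomized sequential procedure, using $n$ values, always confines the maximum of a unimodal function to a set of unit volume. Then*

$$\frac{c\,n}{d\log d}-1\ \le\ \log F_n\ \le\ \frac{C\,n}{d\log d}+C\,d\log d .$$

*The left inequality is attained by a procedure that only compares values and ends with a convex set. The right inequality holds even if the function is known to be strictly concave and any measurable set may be returned.*

In one variable, $(\log F_n)/n$ tends to the logarithm of the golden ratio. In $d$ variables this rate has exact order $1/(d\log d)$.

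The left inequality adapts Protasov's method to unimodal functions. The right inequality is the main result. Splitting the variables into two blocks, answering with quantiles, and applying Urysohn's inequality to what remains unknown are devices that appear in [5]. Choosing a direction orthogonal to a batch of points already answered is a form of the resisting oracle of [7]; see also [8]. The new ingredients are the rule for copying and averaging families of supporting planes, and Lemma 3, which measures their cost.

We use the following known facts. A distribution is *isotropic* if it has mean zero and identity covariance. Every convex body is isotropic in suitable affine coordinates.

**(A)** An isotropic convex body in $\mathbb R^d$ contains the unit ball and lies in the ball of radius $d+1$. Its one-dimensional marginals have density at most 1. Each half-space bounded by a hyperplane through the origin contains at least $1/e$ of its volume [9].

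**(B)** If $X$ is isotropic and log-concave in $\mathbb R^m$, then for $t>0$ [10]
$$\Pr\big(\,\big||X|-\sqrt m\,\big|\ge t\sqrt m\,\big)\le C\exp\big(-c\sqrt m\,\min(t,t^3)\big).$$
This applies to orthogonal projections of $X$. In particular, one-dimensional marginals have exponential tails.

**(C)** Let $G$ be standard Gaussian and $B$ the unit ball in $\mathbb R^m$. For a convex body $S$, Urysohn's inequality gives $\mathbb E\max_{b\in S}\langle b,G\rangle\ge(\operatorname{vol}S/\operatorname{vol}B)^{1/m}\,\mathbb E|G|$. If $\Phi$ is $\Lambda$-Lipschitz, each tail of $\Phi(G)-\mathbb E\Phi(G)$ beyond $t$ has probability at most $e^{-t^2/2\Lambda^2}$, and $\mathbb Ee^{\Phi(G)}\le e^{\mathbb E\Phi(G)+\Lambda^2/2}$ [11].

#### The Procedure

For $v$ interior to $D$, the set $\{f\ge f(v)\}$ is convex and does not have $v$ in its interior. So there is a unit vector $a=a(v)$ with

$$\langle a,x-v\rangle\ge0\quad\text{whenever } f(x)\ge f(v).\tag{1}$$

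Suppose the maximum $x^*$ is known to lie in a convex body $K\subset D$, and take coordinates in which $K$ is isotropic. Suppose we find a point $v$ and a unit vector $\hat a$ with

$$|v|\le 1/100,\qquad |\hat a-a(v)|\le 1/(100d).\tag{2}$$

Then $\langle\hat a,x^*\rangle\ge-1/10$ by (1) and (A). This inequality retains at most $1-1/e+1/10<3/4$ of the volume of $K$. It therefore suffices to achieve (2) with $O(d\log d)$ values.

Put $\mu=10^{-4}d^{-2}$ and start with $v=0$. The $t$-th *test*, in a unit direction $u$, compares $f$ at $v$ and at $v+\mu^tu$. The point with the lower value (either one, in a tie) becomes the new $v$. We *record* whichever of $\pm u$ points from it to the other point.

After the $t$-th test, $v$ moves by at most $2\mu^{t+1}$ in all, and $f(v)$ never increases. Applying (1) at the final $v$, we see that every recorded vector $u$ satisfies $\langle a,u\rangle\ge-2\mu$.

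In any two-dimensional subspace, two tests record perpendicular vectors $p,q$. If $p,q$ make the angle $\pi-\alpha$, a test along $p-q$ replaces one of them so that the angle becomes $\pi-\alpha/2$. After $O(\log d)$ tests we have $|p+q|\le\mu$, and hence $|\langle a,p\rangle|\le3\mu$.

Repeat this $d-1$ times, always in a subspace orthogonal to the vectors $p$ already obtained. A last test, along the remaining direction, records a vector $\hat a$ with $|\hat a-a|\le6\mu\sqrt d$. This gives (2) and proves the left inequality.

#### Reduction to Stages

Fix a nonrandomized procedure. We divide its evaluations into consecutive *stages*. In stage $p$ we assign a number at least 1 to each point as it is presented. At the end of the stage we produce a convex function $h_p$ on $\mathbb R^d$ that takes the assigned values. A bound $H_p\ge\sup_D h_p$ must be known when the first number of the stage is assigned.

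**Lemma 1.** *Given such stages, the procedure can be answered so that every point of $\Omega=\{x\in D: h_p(x)\le-1\text{ for all }p\}$ is the maximum of some strictly concave function agreeing with the answers.*

*Proof.* Fix a strictly convex $\psi$ with $0\le\psi\le1/2$ on $D$. Put $\tau_0=1$ and $\tau_p=\tau_{p-1}/(H_p+1)$. At a point $y$ of stage $p$, answer
$$-\max_{q\le p}\tau_q\big(h_q(y)+\psi(y)\big).$$
This maximum is at least $\tau_p$, while the terms with $q>p$ are at most $\tau_p$ throughout $D$. So for $x^*\in\Omega$ and small $\tau>0$, the strictly concave function
$$f(x)=-\max\Big\{\tau|x-x^*|^2,\ \max_q\tau_q\big(h_q(x)+\psi(x)\big)\Big\}$$
agrees with all the answers. It vanishes at $x^*$ and is negative elsewhere. ∎

We must therefore arrange that
$$\log(\operatorname{vol}D/\operatorname{vol}\Omega)\le Cn/(d\log d)+Cd\log d .\tag{3}$$

For bounded $d$, let each stage consist of one point. Some hyperplane through that point bisects, or leaves on one side more than half of, the convex set that remains. A steep affine $h_p$, equal to 1 on this hyperplane, is at most $-1$ on a quarter of that set. This gives (3).

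From now on $d$ is large. Put $m=\lfloor d/2\rfloor$ and write $x=(z,w)$ with $z,w\in\mathbb R^m$. If $d$ is odd, the spare coordinate ranges over a fixed interval and the $h_p$ ignore it. By John's theorem [11], in suitable coordinates $D$ contains a product $Z\times W$, with $Z$ a convex body and $W$ a ball, that holds a fraction $d^{-Cd}$ of its volume.

The parameters are
$$\ell=\log m,\qquad k=\lfloor m^{1/100}\rfloor,\qquad \nu=\lfloor m/\ell^2\rfloor,\qquad N=k\nu,\qquad s=k/\ell^3,$$
$$\eta=\ell^{-2},\qquad U=m^{1/300},\qquad \rho=m^{-1/200},\qquad \delta=m^{-1/50},\qquad R=m^{1/5}.$$
Numerical inequalities are asserted for large $m$. Our answers will depend on auxiliary random choices, and we shall show that some outcome succeeds.

Each stage has $N$ points and reduces the volume of $Z$ by a factor no worse than $e^{-Cs}$. Since $N/s$ is about $m\log m$, this is the rate we want.

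The idea is that each answer is supported by a family of planes whose slope in $w$ is undecided. While a family is wide, a step in $w$ can make up for its cut in $z$. To narrow a family by a power of $m$ takes order $m\log m$ halvings. The answers are chosen so that one evaluation halves only families that have nearly the same slope in $z$.

#### The Answers in One Stage

Take coordinates in which the current body $Z$ is isotropic and the current center in $w$ is the origin. Let the points be $y_t=(z_t,w_t)$, $1\le t\le N$. Divide them into $k$ consecutive *batches* of $\nu$ points, and let $i(t)$ be the batch of $y_t$.

When batch $i$ is complete, choose a subspace $E_i\subset\mathbb R^m$ of dimension $m-\nu$ orthogonal to all its $z_t$. Let $\xi_i$ be a new standard Gaussian vector in $E_i$, divided by $\sqrt{m-\nu}$. For a probability vector $\lambda\in\mathbb R^k$ write $\xi_\lambda=\sum\lambda_i\xi_i$. Put
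$$\varphi_t=-i(t)\,m^{-1/4}-t\,m^{-2},\qquad \Psi(x)=|x|/R-\eta .$$
Note that $-\eta/4\le\varphi_t<0$.

Each $y_t$ receives a value $g_t$. Unless it is declared *far*, it also receives a *family*. This consists of a probability vector $\lambda_t$ supported on $\{1,\dots,i(t)\}$, called its *type*, a convex body $S_t\subset B$, and a number $0<r_t\le1/4$. The planes of the family are
$$L_{t,b}(z,w)=g_t+\langle\xi_{\lambda_t},z-z_t\rangle+\langle b,w-w_t\rangle,\qquad b\in S_t .$$

When $y_t$ is presented, put $V_j=L_{j,b}(y_t)$ for each existing family $j$, with $b$ uniform in $S_j$. This can be computed before $\xi_{i(t)}$ is drawn. Indeed, if $\lambda_j$ involves that vector, then $y_j$ and $y_t$ are in the same batch and the corresponding term is zero.

Let $M_j$ be a median of $V_j$. Let $Q_j$ satisfy $\Pr(V_j>Q_j)\le1/N\le\Pr(V_j\ge Q_j)$. Define $g_t$ to be the largest of the numbers
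$$\Psi(y_t),\qquad \varphi_t,\qquad M_j,\qquad \min(Q_j,Q_{j'})\ \text{ for pairs with }|\lambda_j-\lambda_{j'}|>\delta .$$
Select one of these numbers that equals $g_t$, and write $S_j^+=\{b\in S_j:V_j\ge g_t\}$. There are four cases.

**(a)** If the number is $\Psi(y_t)$, declare $y_t$ far.

**(b)** If it is $\varphi_t$, let $\lambda_t$ be the $i(t)$-th coordinate vector and let $r_t=1/4$. Let $T$ be the span of the $w_j$, $j\le t$, in the current batch. Let $S_t$ consist of the sums $b'+b''$ with
$$b''\in T,\quad |b''|\le m^{-3},\qquad b'\perp T,\quad |b'|\le\tfrac12,\quad |\langle b',w_j\rangle|\le \ell|w_j|/\sqrt m\ \ (j<t).$$

**(c)** If it is $M_j$, put $\lambda_t=\lambda_j$, $S_t=S_j^+$ and $r_t=2^{-1/m}r_j$.

**(d)** If it is $\min(Q_j,Q_{j'})$, put
$$\lambda_t=\tfrac12(\lambda_j+\lambda_{j'}),\qquad S_t=\tfrac12(S_j^++S_{j'}^+),\qquad r_t=\tfrac12N^{-1/m}(r_j+r_{j'}).$$

Finally, replace every older $S_j$ by $\{b\in S_j:V_j\le g_t\}$, and multiply $r_j$ by $2^{-1/m}$ if $Q_j>g_t$. By the definition of $g_t$, the families with $Q_j>g_t$ have types within $\delta$ of one another.

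Let $\mathcal E$ be the event that, for every $i$, we have $|\xi_i|\le2$ and $|\langle\xi_i,z_j\rangle|\le\ell|z_j|/\sqrt m$ for all $j$ in batches before the $i$-th. Gaussian tail bounds give $\Pr(\mathcal E)\ge1-m^{-3}$.

**Lemma 2.** *After $t$ points, every family satisfies*
$$\operatorname{vol}S_j\ge(1-1/N)^t\,r_j^m\operatorname{vol}B .$$
*On $\mathcal E$, every plane $L$ of every family satisfies $L(0)\le0$ and $L(y_j)\le g_j$ for all $j\le t$.*

*Proof.* An older family keeps at least half its volume, since $M_j\le g_t$. It keeps a fraction at least $1-1/N$ if $Q_j\le g_t$. The volume bound for a new family is immediate in case (c), and follows from the Brunn–Minkowski inequality in case (d).

In case (b), each condition on $\langle b',w_j\rangle$ removes a fraction at most $2e^{-c\ell^2}$ of the ball of radius $1/2$ in $T^\perp$. The unit ball of $\mathbb R^m$ lies in the product of the unit balls of $T$ and $T^\perp$. Hence
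$$\operatorname{vol}S_t\ge\tfrac12\,2^{-m}m^{-3\nu}\operatorname{vol}B\ge4^{-m}\operatorname{vol}B .$$

Inequalities at later points are enforced by the final cutting. So we need only check a new plane at the origin and at earlier points. In case (c) it lies everywhere below an old plane. In case (d) it lies everywhere below the average of two old planes.

In case (b) we have $\Psi(y_t)<0$, so $|y_t|\le R$. Therefore
$$L(z,w)\le\varphi_t+m^{-3}R+\langle\xi_{i(t)},z\rangle+\langle b,w\rangle ,$$
and in particular $L(0)<0$. At an earlier point $y_j$ the last two terms total at most $\beta|y_j|$. Here $\beta=m^{-3}$ if $y_j$ is in the current batch, and $\beta=3\ell/\sqrt m$ otherwise.

If $|y_j|\ge2R$, then $L(y_j)\le|y_j|/(2R)\le\Psi(y_j)\le g_j$. If $|y_j|<2R$, then $L(y_j)\le\varphi_t+3\beta R\le\varphi_j\le g_j$. ∎

#### The Volume Lost in One Stage

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. The next lemma is where the logarithm is gained.

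**Lemma 3.** *At the end of the stage there is a number $u\le U$ such that*
$$A=\{\zeta\in\mathbb R^k:\ \langle\lambda_j,\zeta\rangle\le u(r_j+2\rho)\text{ for every family }j\}$$
*satisfies $\gamma(A)\ge e^{-Cs}$.*

*Proof.* Put $\omega_j=r_j+\rho(2-|\lambda_j|^2)$, so that $r_j+\rho\le\omega_j\le r_j+2\rho$.

For each power of two $u\in[\ell,U]$ we follow a set $A_u$ through the stage. It is defined by the inequalities $\zeta_i\le u/4$, $1\le i\le k$, together with all inequalities $\langle\lambda_j,\zeta\rangle\le u\omega_j$ that have occurred so far. Initially $\gamma(A_u)\ge1/2$. The set always contains the negative orthant, so $\gamma(A_u)\ge2^{-k}$.

A family created in case (b) adds no restriction. Neither does one created in case (d), since its type is the average of the two old types and
$$\omega_t-\tfrac12(\omega_j+\omega_{j'})\ \ge\ \tfrac14\rho\delta^2-\frac{\log N}{m}\ >\ 0 .$$
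Regard case (c) as making a copy of a family and then multiplying its $r$ by $2^{-1/m}$.

Thus $A_u$ shrinks on at most $2N$ occasions. On each of them, the numbers $\omega_j$ in a set $J$ of families are multiplied by factors at least $1-1/m$, and the types in $J$ are within $\delta$ of one another.

Consider one occasion, and let $\omega_j$ denote the values before it. Choose $j_0\in J$ with the least $\omega_j$, and put
$$v=\lambda_{j_0}/|\lambda_{j_0}|,\qquad \kappa=u\omega_{j_0}/|\lambda_{j_0}| .$$
Look at a line $\{\zeta'+\sigma v:\sigma\in\mathbb R\}$ with $\zeta'\perp v$ and $|\zeta'|\le k$. For $j\in J$ we have
$$|\langle\lambda_j,\zeta'\rangle|\le\delta k\le u\omega_j/4 .$$
Also $\beta_j=\langle\lambda_j,v\rangle$ lies between $|\lambda_{j_0}|/2$ and $2|\lambda_{j_0}|$, because $|\lambda_{j_0}|\ge k^{-1/2}\ge2\delta$.

On this line the old inequality for $j$ reads $\sigma\le\sigma_j$, and the new one is implied by $\sigma\le\sigma_j'$, where
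$$\sigma_j=\frac{u\omega_j-\langle\lambda_j,\zeta'\rangle}{\beta_j},\qquad \sigma_j'=\sigma_j-\frac{u\omega_j}{m\beta_j}\ \ge\ \frac{u\omega_j}{2\beta_j}\ \ge\ \frac\kappa4 .$$
It follows that $\sigma_j\le(1+2/m)\sigma_j'$. The number $\sigma'=\min_{j\in J}\sigma_j'$ lies in $[\kappa/4,\kappa]$, since $\sigma_{j_0}=\kappa$. The points removed from the line therefore lie in the interval $(\sigma',(1+2/m)\sigma']$, whose Gaussian measure is at most $(2\kappa/m)e^{-\kappa^2/32}$.

The vector $v$ and all the defining inequalities have nonnegative coefficients. So if anything is removed from the line, then $A_u$ contained the whole half-line $\sigma\le0$, which has measure $1/2$. The lines with $|\zeta'|>k$ have total measure at most $e^{-k^2/4}$. Consequently the fraction of $\gamma(A_u)$ lost on this occasion is at most
$$\frac{4\kappa}{m}\,e^{-\kappa^2/32}+2^ke^{-k^2/4}.$$

Doubling $u$ doubles $\kappa$. Hence these fractions, *summed over all $u$*, total at most $C/m$. Over the whole stage, $\sum_u\log\gamma(A_u)$ therefore decreases by at most $CN/m$. There are at least $c\ell$ values of $u$. For one of them,
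$$\gamma(A_u)\ge\tfrac12e^{-CN/(m\ell)}\ge e^{-Cs}.$$
This $A_u$ is contained in $A$. ∎

We next pass from Gaussian measure to volume in $Z$. The following is a central limit theorem of the kind proved in [12]. We give a proof because our subspaces $E_i$ are chosen adaptively.

**Lemma 4.** *Let $X$ be uniform in $Z$ and put $\zeta(X)=(\langle\xi_i,X\rangle)_{i\le k}$. With probability at least $1-m^{-3}$ over the $\xi_i$, every closed set $A'\subset\mathbb R^k$ satisfies*
$$\Pr\nolimits_X\big(\operatorname{dist}_\infty(\zeta(X),A')\le\eta\big)\ge\tfrac14\gamma(A')-e^{-k}.$$

*Proof.* Let $q(t)=\tfrac12k^2e^{-k^2|t|}$, and let $\bar q(t)=\mathbb E\,q(t-G_1)$ with $G_1$ standard normal. For $|t|\le k$ we have $\bar q(t)\ge e^{-k^2}$. Fix $\alpha\in[-k,k]^k$, and put $I_0=1$ and
$$I_i=\mathbb E_X\prod_{j\le i}q\big(\alpha_j-\langle\xi_j,X\rangle\big).$$
We claim that, given a past for which $I_{i-1}\ge e^{-k^3}/4$,
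$$I_i\ge(1-1/k)\,\bar q(\alpha_i)\,I_{i-1}\tag{4}$$
except with probability $e^{-\sqrt m}$ over $\xi_i$.

For fixed $X$, the variable $\langle\xi_i,X\rangle$ is distributed as $\sigma G_1$, where $\sigma\sqrt{m-\nu}$ is the length of the projection of $X$ on $E_i$. By (B), $|\sigma-1|\le m^{-1/10}$ outside a set of $X$ of probability $e^{-k^5}$. The products above never exceed $k^{2k}$, so this set contributes at most $k^{-4}I_{i-1}$ to $I_{i-1}$.

If $|\sigma-1|\le m^{-1/10}$ and $|G_1|\le k^2$, then $q(\alpha_i-\sigma G_1)\ge e^{-k^{-6}}q(\alpha_i-G_1)$. The range $|G_1|>k^2$ contributes at most $k^{-4}\bar q(\alpha_i)$ to $\bar q(\alpha_i)$. Hence
$$\mathbb E_{\xi_i}I_i\ge(1-k^{-3})\,\bar q(\alpha_i)\,I_{i-1}.$$

Now differentiate $I_i$ with respect to $\xi_i$ in a unit direction $v$. Use $|q'|\le k^2q$, and split the expectation according to whether $|\langle v,X\rangle|\le k^5$. By the exponential tails in (B), the derivative is at most $k^7(I_i+e^{-k^4})$ in absolute value.

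So $\log(I_i+e^{-k^4})$ is an $m^{-2/5}$-Lipschitz function of the standard Gaussian vector that defines $\xi_i$. By (C), except with probability $e^{-\sqrt m}$,
$$I_i+e^{-k^4}\ge e^{-2k^{-3}}\,\mathbb E_{\xi_i}I_i .$$
This proves (4). By induction, $I_k\ge\frac14\prod_i\bar q(\alpha_i)$ except with probability $ke^{-\sqrt m}$.

Let $Y$ have independent coordinates with density $q$, and let $G$ have law $\gamma$. Then $I_k$ is the density of $\zeta(X)+Y$ at $\alpha$, and $\prod_i\bar q(\alpha_i)$ is the density of $G+Y$ there.

By Fubini's theorem and Markov's inequality, the following holds with probability at least $1-m^{-3}$. The first density is at least a quarter of the second, outside a set that $G+Y$ enters with probability at most $2e^{-2k}$. This set includes the complement of $[-k,k]^k$.

Finally, $\Pr(|Y|_\infty>\eta/2)\le e^{-2k}$. Comparing the two densities on the $\eta/2$-neighborhood of $A'$ gives the lemma. ∎

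Take $A'=A-2\eta(1,\dots,1)$, with $A$ from Lemma 3. The Cauchy–Schwarz inequality gives $\gamma(A-v)\ge e^{-|v|^2}\gamma(A)^2$ for every vector $v$. Since $4k\eta^2\le s$, we get $\gamma(A')\ge e^{-Cs}$.

Let $Z'$ be the convex set of those $z\in Z$ for which
$$\langle\xi_{\lambda_j},z\rangle\le U(r_j+2\rho)-\eta\ \ \text{for every family},\qquad \langle z_j,z\rangle\le\tfrac14\eta R\,|y_j|\ \ \text{for every far }y_j.\tag{5}$$
The first group of inequalities holds whenever $\operatorname{dist}_\infty(\zeta(z),A')\le\eta$, because the types are probability vectors. By (B), the second group excludes a fraction at most $CNe^{-c\eta R}\le e^{-k}$ of $Z$. As $s=o(k)$, on the event of Lemma 4 we obtain
$$\operatorname{vol}Z'\ge e^{-Cs}\operatorname{vol}Z.\tag{6}$$

#### Completion of the Proof

To finish the stage, draw a new standard Gaussian vector $G\in\mathbb R^m$ and put $\chi=4UG/\sqrt m$. In each family choose $b_j\in S_j$ to minimize $\langle b,\chi\rangle$.

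By Lemma 2, $(\operatorname{vol}S_j/\operatorname{vol}B)^{1/m}\ge r_j/2$. Also $\mathbb E|G|\ge\sqrt m/2$. So by (C), except with probability $Ne^{-\ell^2/2}$, every family satisfies
$$\langle b_j,\chi\rangle\le-Ur_j+4U\ell/\sqrt m.\tag{7}$$

Let $g$ be the maximum of the chosen planes $L_{j,b_j}$ and of the tangent planes to $\Psi$ at the far points,
$$x\mapsto\frac{\langle y_j,x\rangle}{R|y_j|}-\eta .$$
(A far point is nonzero, since $\Psi(y_j)\ge\varphi_j>-\eta$.) Each $y_j$ has a plane passing through $(y_j,g_j)$. On $\mathcal E$ no plane passes above that point, by Lemma 2 and the inequality $\Psi(y_j)\le g_j$. Hence $g(y_j)=g_j\ge-\eta/4$. Moreover $g(x)\le3|x|$.

Thus $h=3+8g/\eta$ is a function of the kind required for Lemma 1. The number assigned to $y_j$ is $3+8g_j/\eta\ge1$, and a bound for $h$ on $D$ is known in advance. We have $h\le-1$ wherever $g\le-\eta/2$. The next stage uses $Z'$ in place of $Z$, and its center in $w$ is moved by $\chi$.

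Group the stages into *cycles* of $P=\lceil m\ell/s\rceil$ stages each. At the start of a cycle, scale $w$ so that $W$ is the ball of radius $m$ about the first center. Let $W'$ be the ball of radius $1/m$ about the center reached at the end of the cycle. The total displacement is Gaussian, and its length is at most $8U\sqrt P\le m/2$ except with probability $e^{-cm}$. In that case $W'\subset W$.

Consider one stage of the cycle in its own coordinates. The center of $W'$ is $\chi+\chi'$, where $\chi'$ is the sum of the later steps. This sum is Gaussian and independent of the stage. Also, the far points were fixed before $\chi$ was drawn. So, except with probability $2Ne^{-\ell^2/2}$, all the numbers
$$|\langle b_j,\chi'\rangle|\quad\text{(families)},\qquad |\langle w_j,\chi+\chi'\rangle|/|y_j|\quad\text{(far points)}$$
are at most $4U\ell\sqrt{P/m}$. This bound is $o(\eta)$, as is $U\rho$.

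Now let $z\in Z'$ and $w\in W'$. By Lemma 2, (5) and (7),
$$L_{j,b_j}(z,w)\le\big[U(r_j+2\rho)-\eta\big]-Ur_j+o(\eta)\le-\eta/2 .$$
The tangent planes at far points are at most $\eta/4-\eta+o(\eta)\le-\eta/2$. So $h\le-1$ on $Z'\times W'$.

Since $P\le m$, all the exceptional events in a cycle have total probability less than $1/2$, whatever happened in earlier cycles. Fix an outcome that avoids them.

The cycle then ends with a product $Z''\times W'\subset Z\times W$ on which all its functions $h$ are at most $-1$. By (6), the fraction of volume retained is at least
$$e^{-CsP}\,m^{-2m}\ge e^{-Cm\ell}.$$
The cycle has answered $PN\ge m^2\ell^2/2$ evaluations.

Starting each new cycle from the product left by the last, we need at most $1+2n/(m^2\ell^2)$ cycles. If necessary we pad the last one with arbitrary points. This proves (3). By Lemma 1, the set returned by the procedure must contain $\Omega$, and Theorem 1 follows. ∎

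Thus, for guaranteed location of the maximum of a concave function, one gradient is worth order $d\log d$ values, not $d+1$. The factors $\tau_p$ in Lemma 1 decrease very quickly. For that reason our argument does not decide whether Protasov's bound is also optimal for the error in the value of a Lipschitz function. We have made no attempt to obtain good constants.

#### The Randomized Case

Kiefer's theorem is stated for nonrandomized procedures. In many variables that restriction changes the order of the answer. Estimating a gradient at a random point is a known device for Lipschitz convex functions [13], and a version of it works with no regularity at all.

**Theorem 2.** *Let $d\ge2$, $0<\theta\le1/2$ and $\pi_0>0$. There is a randomized procedure that uses at most $Cd\log(1/\theta)$ values and returns a convex set of volume at most $\theta\operatorname{vol}D$. For every unimodal $f$, this set contains the maximum with probability at least $1-\pi_0$. The constant $C$ does not depend on $\pi_0$.*

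*Proof.* It suffices to achieve (2) with $O(d)$ values and an arbitrarily small chance of failure. Put $M=100d$ and $\mu=1/(2\sqrt d\,M^2)$. With $e_1,\dots,e_d$ the coordinate vectors, let $\mathcal U$ consist of the vectors $(j/M^2)e_i$ and $e_l+(j/M^2)e_i$ for integers $|j|\le4M^2$. Let $\mathcal N$ be a finite $(\mu/40)$-net of the unit sphere.

For small $\sigma>0$, call $y$ *regular* if for every $p\in\mathcal N$ one of the values $f(y\pm\sigma p)$ exceeds $f(y)$. By unimodality, on each line parallel to $p$ the points that fail this condition for $p$ form a set of diameter at most $\sigma$. The function $f$ is measurable, since its upper level sets are convex.

Choose $v$ uniformly in the ball of radius $1/100$, and put $\varepsilon=\sigma\mu/1000$. By Fubini's theorem, all the points $v+\varepsilon u$, $u\in\mathcal U$, are regular with probability tending to 1 as $\sigma\to0$, uniformly in $f$. Suppose they are.

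Let $y,y'$ be two of these points with $f(y')\ge f(y)$. If $p\in\mathcal N$ and $\langle a(y'),p\rangle>0$, then $f(y'-\sigma p)<f(y')$ by (1). Regularity gives $f(y'+\sigma p)>f(y)$, and so
$$\langle a(y),p\rangle\ge-10\varepsilon/\sigma=-\mu/100 .$$
Taking $p$ nearest to the direction of $a(y')-a(y)$ shows that $|a(y')-a(y)|\le\mu/10$. With $a=a(v)$, it follows from (1) that for $u,u'\in\mathcal U$,
$$\langle a,u-u'\rangle>\mu\quad\Longrightarrow\quad f(v+\varepsilon u)>f(v+\varepsilon u').\tag{8}$$

We now evaluate at points $v+\varepsilon u$, naming only $u$. Let $\bar e$ be the best of the $2d$ vectors $\pm e_l$. By (8), $\langle a,\bar e\rangle\ge1/(2\sqrt d)$, and the ratios $t_l=\langle a,e_l\rangle/\langle a,\bar e\rangle$ lie in $[-2,2]$.

Evaluate at $(j/M)\bar e$ for $|j|\le3M$. Comparing these values with the value at $e_l$ gives an integer $j_l$ with $|t_l-j_l/M|\le2/M$, by (8).

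Then evaluate at $(j/M^2)\bar e$ for $|j|\le3M$, and at $e_l-(j_l/M)\bar e$ for each $l$. The same comparison determines every $t_l$ to within $2/M^2$. Normalizing the vector of estimates gives $\hat a$ with $|\hat a-a|\le4\sqrt d/M^2$. This is (2), and only $O(d)$ values have been used. ∎
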